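# A SHORT PROOF OF THE LIMIT THEOREM FOR M-ESTIMATION WITH INFINITE VARIANCE REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Davis and Wu on *M*-estimation in simple linear regression when the regressors are attracted to a stable law of index $\alpha\in(0,2)$. The hypotheses are theirs. The errors are independent of the regressors. The score function is Hölder of order greater than $\max(\alpha-1,0)$ and, evaluated at an error, has a moment of order greater than $\alpha$ and mean zero if $\alpha\ge1$. For convergence of the estimate, the loss is convex and the limit process has a unique minimum. The proof couples the sample with the limit and bounds the uniform distance between the two objective functions directly. It needs no point process convergence, stable limit theorem, removal of a truncation, or tightness argument.

**1. Introduction.** This note gives a simpler derivation of the limit law of an *M*-estimate with heavy tailed regressors. The model is

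$$Y_i=\beta X_i+Z_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\{X_i\}\overset{\rm iid}{\sim}F$ and $\{Z_i\}\overset{\rm iid}{\sim}G$ are independent sequences, and $F$ is attracted to a stable law of index $\alpha\in(0,2)$. Given a loss function $\varrho$, an *M-estimate* $\hat\beta$ is a measurable choice of a value $\phi$ minimizing

$$\sum_{i=1}^n\varrho(Y_i-\phi X_i),\tag{1.2}$$

defined arbitrarily if there is no such value.

Under smoothness, moment and centering conditions on $\varrho'$, Davis and Wu [7, Theorems 2.1 and 2.2] showed that (1.2), centered and rescaled, converges to a random series. If $\varrho$ is convex and the series has a unique minimizer, that minimizer is the limit of the normalized estimate. Their proof follows Davis, Knight and Liu [6]. It passes from point process convergence to truncated sums, and removes the truncation by a stable limit theorem and a characteristic function computation, with separate centering arguments for $\alpha<1$, $\alpha=1$ and $\alpha>1$. It ends with tightness and a lemma on minimizers. Later work, such as Andrews et al. [1], also proceeds through finite-dimensional distributions and tightness.

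In Section 2 both theorems are proved, with unchanged hypotheses, from two facts. First, the normalized regressors can be constructed so that they converge in $\ell^r$, in probability, for every $r>\alpha$. Second, the objective function depends continuously on the regressors in this sense, for a suitable $r$. The second fact comes from the splitting into a linear term and a remainder that is already used in [7].

Section 3 applies the same argument to least absolute deviations, when $\alpha<1$ or when the errors have median zero and a suitable negative moment. The other results of [7], including those on multiple regression, are not considered.

The first fact is proved in the Appendix. Representing a heavy tailed sample by Poisson arrival times is the method of LePage, Woodroofe and Zinn [12], anticipated by Lévy (see Berkes [4]). Janssen [10] used the quantile transform to obtain convergence in probability of sums. As I recall them, LePage et al. [11] and Davydov and Egorov [8] also contain approximations of the ordered sample in sequence spaces, so no priority is claimed for the statement of Proposition A.1. Order statistic proofs commonly cut the sum at an index $K$ and estimate the rest as $n\to\infty$ and then $K\to\infty$ (see, e.g., Aue et al. [2]). Here that step is replaced by computing two expectations and applying Fatou's lemma, in the manner of Scheffé and Pratt [13]. Also, the quantile function is split in two, which makes the limiting signs exactly independent of the uniform order statistics.

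**2. Simple linear regression.** The condition on $F$ means that, for a slowly varying $L$ and constants $p,q\ge0$ with $p+q=1$,

$$\frac{1-F(y)}{y^{-\alpha}L(y)}\to p,\qquad \frac{F(-y)}{y^{-\alpha}L(y)}\to q\qquad\text{as }y\to\infty.\tag{2.1}$$

Put $a_n=\inf\{y:P(|X_1|\ge y)\le n^{-1}\}$. As usual, regular variation gives $a_n\to\infty$ and $nP(|X_1|>a_n)\to1$, so that

$$n\bigl(1-F(a_ny)\bigr)\to py^{-\alpha},\qquad nF(-a_ny)\to qy^{-\alpha},\qquad y>0.\tag{2.2}$$

We take $n$ large enough that $a_n>0$. With $u=a_n(\phi-\beta)$, minimizing (1.2) amounts to minimizing

$$W_n(u)=\sum_{i=1}^n\bigl[\varrho(Z_i-ua_n^{-1}X_i)-\varrho(Z_i)\bigr].$$

To describe the limit, take three independent sequences: the arrival times $\{\Gamma_k\}$ of a unit rate Poisson process, iid signs $\{\delta_k\}$ with $P(\delta_k=1)=p$, and $\{Z_k\}\overset{\rm iid}{\sim}G$. Set

$$x_k=\delta_k\Gamma_k^{-1/\alpha},\qquad W(u)=\sum_{k=1}^\infty\bigl[\varrho(Z_k-ux_k)-\varrho(Z_k)\bigr].$$

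The sample can be built from the same sequences. Let $F^{-1}(v)=\inf\{y:F(y)\ge v\}$, and for $0<t<1$ put

$$H(1,t)=F^{-1}(1-pt),\qquad H(-1,t)=F^{-1}(qt).$$

(If $p$ or $q$ is zero, the corresponding formula is never used.) Define

$$x_{nk}=a_n^{-1}H(\delta_k,\Gamma_k/\Gamma_{n+1})\quad\text{for }k\le n,\qquad x_{nk}=0\quad\text{for }k>n.\tag{2.3}$$

By Proposition A.1(i), the pairs $(a_nx_{nk},Z_k)$, $k\le n$, listed in random order, form a sample of regressors and errors from (1.1). We call it the *coupled sample*. Since $W_n$ does not depend on the order of the observations, for this sample

$$W_n(u)=\sum_{k=1}^\infty\bigl[\varrho(Z_k-ux_{nk})-\varrho(Z_k)\bigr].$$

THEOREM 2.1. *In model* (1.1), *suppose that* (2.1) *holds with $0<\alpha<2$, and that $\varrho$ has a derivative $\psi$ such that*

(a) *$|\psi(x)-\psi(y)|\le C|x-y|^{\tau_1}$ for all $x,y$, where $C<\infty$ and $\tau_1>\max(\alpha-1,0)$;*

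(b) *$E|\psi(Z_1)|^{\tau_2}<\infty$ for some $\tau_2>\alpha$;*

(c) *$E\psi(Z_1)=0$ in case $\alpha\ge1$.*

*Then the series $W$ a.s. converges uniformly on compact sets, and $W_n\overset{\mathscr D}{\to}W$ in $C(\mathbf R)$ with the topology of uniform convergence on compact sets. For the coupled sample, $\sup_{|u|\le M}|W_n(u)-W(u)|\to0$ in probability for every $M>0$.*

Proof. Put $s=1+\tau_1$ and choose $r$ with $\alpha<r\le\min(2,s,\tau_2)$, taking $r\le1$ if $\alpha<1$. Write $\|c\|_r=(\sum_k|c_k|^r)^{1/r}$ and $d_{nk}=x_{nk}-x_k$. By Proposition A.1(ii),

$$\|x\|_s\le\|x\|_r<\infty\ \text{ a.s.},\qquad \|d_n\|_s\le\|d_n\|_r\to0\ \text{ in probability}.\tag{2.4}$$

The sequences $x$ and $d_n$ are measurable with respect to $\mathscr G=\sigma(\Gamma_k,\delta_k:k\ge1)$, which is independent of $\{Z_k\}$. So by (b) and (c), Inequality I.1 applies conditionally on $\mathscr G$ to $\sum_k x_k\psi(Z_k)$ and $\sum_k d_{nk}\psi(Z_k)$. In particular, both series converge a.s.

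The mean value theorem and (a) give, for all real $z,a,h$,

$$\bigl|\varrho(z-a-h)-\varrho(z-a)+h\psi(z)\bigr|\le C|h|\,(|a|+|h|)^{\tau_1}.\tag{2.5}$$

Take $z=Z_k$, $a=0$, $h=ux_k$. Then the $k$-th term of $W(u)$ differs from $-ux_k\psi(Z_k)$ by at most $C|u|^s|x_k|^s$. By (2.4), the series $W$ a.s. converges uniformly on compact sets.

Next take $z=Z_k$, $a=ux_k$, $h=ud_{nk}$, and sum over $k$:

$$\sup_{|u|\le M}|W_n(u)-W(u)|\le M\Bigl|\sum_kd_{nk}\psi(Z_k)\Bigr|+CM^s\sum_k|d_{nk}|\,(|x_k|+|d_{nk}|)^{\tau_1}.\tag{2.6}$$

By Hölder's inequality with exponents $s$ and $s/\tau_1$, the last sum is at most $\|d_n\|_s(\|x\|_s+\|d_n\|_s)^{\tau_1}$. This tends to $0$ in probability by (2.4). For the first sum, Inequality I.1 and the conditional Markov inequality give, for $\varepsilon>0$,

$$P\Bigl(\Bigl|\sum_kd_{nk}\psi(Z_k)\Bigr|>\varepsilon\Bigr)\le E\Bigl[1\wedge\bigl(2\varepsilon^{-r}\,\|d_n\|_r^r\;E|\psi(Z_1)|^r\bigr)\Bigr],$$

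which tends to $0$ by (2.4) and bounded convergence. Thus $W_n\to W$ in probability in $C(\mathbf R)$, and hence in distribution. ∎

THEOREM 2.2. *Suppose, in addition to the hypotheses of Theorem* 2.1, *that $\varrho$ is convex and that $W$ a.s. has a unique minimizer $u^*$. Then* (1.2) *attains its minimum with probability tending to one, and*

$$a_n(\hat\beta-\beta)\overset{\mathscr D}{\to}u^*.$$

*For the coupled sample the convergence holds in probability.*

Proof. We apply the usual convexity argument (cf. Hjort and Pollard [9]) to the coupled sample. Fix $\varepsilon>0$. By uniqueness,

$$\Delta=\min\{W(u^*-\varepsilon),W(u^*+\varepsilon)\}-W(u^*)>0\quad\text{a.s.}$$

By Theorem 2.1, the event $\{\sup_{|u-u^*|\le\varepsilon}|W_n(u)-W(u)|<\Delta/2\}$ has probability tending to one. On this event $W_n(u^*\pm\varepsilon)>W_n(u^*)$. The convex function $W_n$ therefore attains its minimum, and all its minimizers lie within $\varepsilon$ of $u^*$. ∎

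Remark 2.1. The case $\alpha=1$ needs no separate treatment. There $r>1$, and by (c) the terms of the linear sums are already centered given $\mathscr G$, whatever the skewness of $F$.

Remark 2.2. Let $M_n=\max_{i\le n}|X_i|$. For the coupled sample, $|a_n^{-1}M_n-\Gamma_1^{-1/\alpha}|\le\|d_n\|_r$. So under the hypotheses of Theorem 2.2 we also obtain $M_n(\hat\beta-\beta)\overset{\mathscr D}{\to}\Gamma_1^{-1/\alpha}u^*$, the random normalization used for the bootstrap in [7, Section 6].

**3. Special case when $\varrho(x)=|x|$.** Condition (a) fails for this loss. However, the constant in (2.5) may be allowed to depend on $z$, provided it is integrable with respect to $G$. This gives parts (a) and (b) of Theorem 3.2 in [7]. The logarithmic moment condition stated there for $\alpha=1$ is not covered.

THEOREM 3.1. *In model* (1.1), *suppose that* (2.1) *holds and $\varrho(x)=|x|$. Assume either that $0<\alpha<1$, or that $1\le\alpha<2$, $Z_1$ has median $0$, and $E|Z_1|^{-\tau}<\infty$ for some $\tau>\alpha-1$. Then the conclusions of Theorem* 2.1 *hold. If $W$ a.s. has a unique minimizer, so do those of Theorem* 2.2.

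Proof. If $\alpha<1$, the $k$-th term of $W(u)$ is bounded by $|ux_k|$, and $|W_n(u)-W(u)|\le|u|\,\|d_n\|_1$. Proposition A.1(ii) with $r=1$ then suffices.

If $\alpha\ge1$, put $\psi=\operatorname{sgn}$. Since $\tau>0$, we have $P(Z_1=0)=0$, and so $E\psi(Z_1)=0$. For $z\ne0$,

$$|\psi(z-y)-\psi(z)|\le2I(|y|\ge|z|)\le2|z|^{-\tau}|y|^\tau.$$

Integrating over $y$ between $a$ and $a+h$ gives (2.5) with $\tau_1=\tau$ and $C=2|z|^{-\tau}$. Now repeat the proof of Theorem 2.1 with $\tau_2=2$. The linear sums are treated as before. The two remainder sums carry the factors $2|Z_k|^{-\tau}$, and their conditional expectations given $\mathscr G$ are the former sums with $C=2E|Z_1|^{-\tau}$. Hence the first is finite a.s. and the second tends to $0$ in probability.

The proof of Theorem 2.2 uses only convexity and the conclusions of Theorem 2.1, so it applies in both cases. ∎

## APPENDIX

Here we prove the coupling and record the moment inequality used above. Two textbook facts are needed.

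* The vector $(\Gamma_k/\Gamma_{n+1})_{k\le n}$ has the law of the order statistics of $n$ iid uniform variables on $(0,1)$ (Shorack and Wellner [14], p. 335).
* If $T$ is bounded and regularly varying at infinity with index $-\alpha$, and $r>\alpha$, then $\int_0^ay^{r-1}T(y)\,dy\sim a^rT(a)/(r-\alpha)$ as $a\to\infty$ (Karamata's theorem; Bingham et al. [5], Theorem 1.5.11).

PROPOSITION A.1. *Assume* (2.1), *and define $x_k$ and $x_{nk}$ as in Section* 2.

(i) *The pairs $(a_nx_{nk},Z_k)$, $k\le n$, rearranged by an independent uniform random permutation, are iid with law $F\times G$.*

(ii) *For every $r>\alpha$, $\sum_k|x_k|^r<\infty$ a.s. and $\sum_k|x_{nk}-x_k|^r\to0$ in probability.*

Proof. (i) After the rearrangement, the ratios $\Gamma_k/\Gamma_{n+1}$ become iid uniform variables, while the pairs $(\delta_k,Z_k)$ remain iid and independent of them. Let $U$ be uniform and independent of $\delta_1$. The variable equal to $1-pU$ when $\delta_1=1$, and to $qU$ when $\delta_1=-1$, is again uniform on $(0,1)$. Hence $H(\delta_1,U)$ has law $F$.

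(ii) Fix $k$ and put $t_n=\Gamma_k/\Gamma_{n+1}$, so that $nt_n\to\Gamma_k$ a.s. If $\delta_k=1$, then for $y>0$ and $n\ge k$,

$$x_{nk}>y\iff n\bigl(1-F(a_ny)\bigr)>p\,nt_n.$$

By (2.2), this eventually holds if $y<\Gamma_k^{-1/\alpha}$ and eventually fails if $y>\Gamma_k^{-1/\alpha}$. If $\delta_k=-1$, the same reasoning applies to

$$x_{nk}\le-y\iff nF(-a_ny)\ge q\,nt_n.$$

Thus $x_{nk}\to x_k$ a.s.

Regard $f_n=1\wedge|x_{nk}|^r$, $f=1\wedge|x_k|^r$ and $g_n=1\wedge|x_{nk}-x_k|^r$ as functions of $(\omega,k)$, and let $\int$ stand for $E\sum_k$. By (i) and Karamata's theorem,

$$\int f_n=nE\bigl(1\wedge|X_1/a_n|^r\bigr)=\frac{nr}{a_n^r}\int_0^{a_n}y^{r-1}P(|X_1|>y)\,dy\to\frac r{r-\alpha}.$$

Since the densities of the $\Gamma_k$ add up to $1$ on $(0,\infty)$,

$$\int f=\int_0^\infty\bigl(1\wedge t^{-r/\alpha}\bigr)\,dt=\frac r{r-\alpha}.$$

In particular $\sum_k|x_k|^r<\infty$ a.s. The functions $2^r(f_n+f)-g_n$ are nonnegative and converge a.e. to $2^{r+1}f$. Fatou's lemma gives

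$$2^{r+1}\int f\le2^{r+1}\int f-\limsup_{n\to\infty}\int g_n.$$

Therefore $E\bigl(1\wedge\sum_k|x_{nk}-x_k|^r\bigr)\le\int g_n\to0$. ∎

INEQUALITY I.1. *Let $\{\xi_k\}$ be iid with $E|\xi_1|^r<\infty$, where either $0<r\le1$, or $1<r\le2$ and $E\xi_1=0$. If $c_k$ are constants with $\sum_k|c_k|^r<\infty$, then $\sum_kc_k\xi_k$ converges a.s. and*

$$E\Bigl|\sum_kc_k\xi_k\Bigr|^r\le2E|\xi_1|^r\sum_k|c_k|^r.$$

For finite sums this is the subadditivity of $|\cdot|^r$ when $r\le1$, and the inequality of von Bahr and Esseen [3] when $1<r\le2$. The partial sums are therefore Cauchy in $L^r$, and the bound passes to the limit. The convergence is almost sure because a series of independent terms that converges in probability converges a.s.
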